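# A Short Proof of the Measurement Bounds for Multi-View Sparse Vector Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we revisit the noiseless recovery of a fixed sparse vector by several sensors. Each sensor takes independent Gaussian measurements of a masked copy of the vector, and each nonzero entry is visible to some sensor. For this model, Tian, Zhang and Hanzo gave measurement bounds for known masks and for unknown masks, together with a converse. Their achievability proofs rely on a matching, a rank lemma and a cross-validation decoder. We derive both achievability bounds from one elementary dimension count, which needs none of these tools. The same argument shows that, for $\ell_0$ minimization with unknown masks, the overhead of one measurement per sensor can be replaced by a single measurement in the inequality for each nonempty group of sensors. Finally, we show that this condition is also necessary for that program, provided the vector has at least one zero and one nonzero entry.**

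***Index Terms*—Sensor network, multi-view sparse vector recovery, distributed compressed sensing, measurement bounds, $\ell_0$ minimization.**

## I. Introduction

Distributed compressed sensing (DCS) allows sensors that observe related signals to share the cost of measuring them [1, 2]. In the multi-view setting of Tian, Zhang and Hanzo [3], the signals are copies of one global sparse vector, with different entries blocked at different sensors. The basic recovery theorem for this model, [3, Theorem 1], compares the number of measurements taken by each group of sensors with the number of entries that only this group can see.

The proofs of such bounds known to us follow the approach of Baron *et al.* [1] and Duarte *et al.* [2], which Park *et al.* extended to more general signal ensembles [4]. Hall's marriage theorem first matches the unknown coefficients to distinct measurements. Rows are then selected and columns permuted to obtain a square matrix with a Gaussian diagonal, and a separate lemma shows that this matrix is invertible. When the locations are unknown, one measurement per sensor is set aside, and a further argument shows that cross-validation rejects the wrong candidates. The proof in [3] adapts the matrix construction, and refers to [1] for the rank lemma and for cross-validation.

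In this work, we instead examine the set of sensors at which a candidate solution is wrong. The other sensors fix every entry that they see, so the error is confined to a space of small dimension. On the other hand, every measurement taken by a sensor in the set removes one dimension from that space. Comparing the two numbers proves both achievability bounds.

These ingredients have precedents. Sorting errors by the set of wrongly decoded sources is the device used in the random binning proof of the Slepian–Wolf theorem [5, 6]. Cutting a subspace by generic hyperplanes is standard, and our Lemma 1 is closely related to the results of Rado [7] and Lovász [8] on independent vectors chosen from subspaces. It is also a block-diagonal analogue, for subspaces, of the null-space results of Sauer *et al.* [9] and Stotz *et al.* [10]. The latter authors used their result to simplify an achievability proof for a single unstructured matrix. None of these results is invoked in our proofs.

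Our contributions are the following:

- We give a self-contained proof of all three parts of [3, Theorem 1]. Apart from elementary linear algebra and independence, it uses only the fact that a nondegenerate Gaussian variable is almost surely nonzero. The converse is the same count as in [2, 3] and is included for completeness.
- With no additional step, the proof lowers the overhead for a nonempty group $\Gamma$ of sensors from $|\Gamma|$ to $1$, and the decoder becomes plain $\ell_0$ minimization.
- We show that the resulting condition is exact for this decoder when the global vector has both zero and nonzero entries.

Section II describes the model. Section III states the bounds and discusses the argument, and Section IV concludes. The proofs are in the Appendix. The iterative algorithms of [3] and their analysis are not treated here.

*Some notations:* The support of a vector $\boldsymbol x$ is $\mathcal S(\boldsymbol x)$, its $t$-th entry is $\boldsymbol x(t)$, and $\|\boldsymbol x\|_0=|\mathcal S(\boldsymbol x)|$. For an index set $B$, we write $\boldsymbol x_B$ for the corresponding subvector and $\mathbf V_B$ for the corresponding columns of a matrix $\mathbf V$. The symbol $\odot$ stands for the entrywise product, and $[\,\cdot\,;\ldots;\cdot\,]$ for vertical stacking.

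## II. System Model and Recovery Problem

We use the noiseless model of [3]. Let $\mathcal V=\{1,\ldots,N\}$ be the set of sensors. Fix a global vector $\boldsymbol x\in\mathbb R^T$ with support $S$ and sparsity $K=|S|$. Sensor $j$ has a fixed masking vector $\boldsymbol v_j\in\{0,1\}^T$ supported in $S$. Its local vector and its measurements are

$$\boldsymbol z_j=\boldsymbol v_j\odot\boldsymbol x,\qquad \boldsymbol y_j=\mathbf A_j\boldsymbol z_j,\qquad \mathbf A_j\in\mathbb R^{M_j\times T}.$$

**Assumption 1.** *No nonzero entry is hidden from all sensors, that is, $\bigcup_{j\in\mathcal V}\mathcal S(\boldsymbol z_j)=S$.*

**Assumption 2.** *The entries of $\mathbf A_1,\ldots,\mathbf A_N$ are mutually independent Gaussian variables with positive variances.*

A *masking matrix* is a stack of $N$ diagonal $T\times T$ matrices with entries in $\{0,1\}$. There are finitely many of them, and the true one is $\mathbf V=[\mathbf{diag}(\boldsymbol v_1);\ldots;\mathbf{diag}(\boldsymbol v_N)]$. Let $\mathbf Y$ and $\mathbf Z$ stack the vectors $\boldsymbol y_j$ and $\boldsymbol z_j$, respectively, and let $\boldsymbol\Phi$ be block diagonal with blocks $\mathbf A_j$. Then

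$$\mathbf Y=\boldsymbol\Phi\mathbf Z,\qquad \mathbf Z=\mathbf V\boldsymbol x=\tilde{\mathbf P}\boldsymbol\theta,\tag{1}$$

where $\tilde{\mathbf P}=\mathbf V_S$ is the configuration matrix of [3] and $\boldsymbol\theta=\boldsymbol x_S$.

If $\tilde{\mathbf P}$ is known, recovery amounts to solving the linear system (1) for $\boldsymbol\theta$. Otherwise, we minimize over all vectors $\boldsymbol x'\in\mathbb R^T$ and all masking matrices $\mathbf V'$:

$$\min_{\boldsymbol x',\mathbf V'}\ \|\boldsymbol x'\|_0\qquad \text{s.t.}\quad \boldsymbol\Phi\mathbf V'\boldsymbol x'=\mathbf Y.\tag{2}$$

This program uses only $\mathbf Y$ and $\boldsymbol\Phi$, and in particular does not need $K$. Its minimum is attained and is at most $K$, since the objective is a nonnegative integer and $(\boldsymbol x,\mathbf V)$ is feasible.

## III. Conditions for $\ell_0$ Norm Recovery

For $\Gamma\subseteq\mathcal V$, define

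$$M(\Gamma)=\sum_{j\in\Gamma}M_j,\qquad \Pi(\Gamma)=S\setminus\bigcup_{j\notin\Gamma}\mathcal S(\boldsymbol z_j).$$

By Assumption 1, $\Pi(\Gamma)$ consists of the indices seen by some sensor in $\Gamma$ and by no sensor outside it. It is therefore the visible set $\Pi(\Gamma,\tilde{\mathbf P})$ of [3].

**Theorem 1.** *Under Assumptions 1 and 2, the following statements hold.*

*a)* (Achievable, known $\tilde{\mathbf P}$) *Suppose that*

$$M(\Gamma)\ge|\Pi(\Gamma)|\quad\text{for all }\Gamma\subseteq\mathcal V.\tag{3}$$

*Then, with probability one, $\boldsymbol\theta$ is the only solution of $\mathbf Y=\boldsymbol\Phi\tilde{\mathbf P}\boldsymbol\theta'$. Hence $\boldsymbol x$ and all $\boldsymbol z_j$ are uniquely recovered.*

*b)* (Achievable, unknown $\tilde{\mathbf P}$) *Suppose that*

$$M(\Gamma)\ge|\Pi(\Gamma)|+1\quad\text{for all nonempty }\Gamma\subseteq\mathcal V.\tag{4}$$

*Then, with probability one, every minimizer of (2) satisfies $\boldsymbol x'=\boldsymbol x$ and $\mathbf V'\boldsymbol x'=\mathbf Z$. In particular, $\boldsymbol x$ and all $\boldsymbol z_j$ are uniquely recovered with probability one under the condition of [3],*

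$$M(\Gamma)\ge|\Pi(\Gamma)|+|\Gamma|\quad\text{for all }\Gamma\subseteq\mathcal V.\tag{5}$$

*c)* (Converse) *Suppose that $M(\Gamma)<|\Pi(\Gamma)|$ for some $\Gamma\subseteq\mathcal V$. Then, for every choice of the matrices $\mathbf A_j$, another global vector with the same support and masks gives the same measurements and a different tuple of local vectors. Thus unique recovery is impossible, even if $\tilde{\mathbf P}$ is known.*

*Proof.* The proof is given in Appendix A. □

The next statement is not needed for Theorem 1. It shows that the count behind (4) loses nothing.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $1\le K<T$. If (4) fails, then with probability one (2) has a minimizer with $\mathbf V'\boldsymbol x'\ne\mathbf Z$.*

*Proof.* The proof is given in Appendix B. □

The proof of Theorem 1 explains the gap between (3) and (4). Suppose that a candidate with at most $K$ nonzero entries is wrong exactly at the sensors in $\Gamma$. With known masks, its error lies in a space of dimension at most $|\Pi(\Gamma)|$. With unknown masks, the candidate may also mask incorrectly some entries whose values are fixed by the other sensors. For each of the finitely many choices of masks, all these mistakes together form one fixed vector. They therefore add at most one dimension, whatever the size of $\Gamma$.

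For $N=1$, condition (4) is the classical bound $M_1\ge K+1$ [1, Theorem 1]. For larger networks it can be considerably weaker than (5). For example, if $N=K+1$ sensors all see the whole vector, then (4) holds with one measurement per sensor, whereas (5) requires $2K+1$ measurements in total.

## IV. Conclusion

For a fixed sparse vector and noiseless, independent Gaussian measurements, both achievability bounds of [3] follow from one dimension count. The count replaces the matching, the construction of an invertible submatrix and the cross-validation step. When $1\le K<T$, it also gives the exact condition for almost sure recovery by (2). These results concern identifiability, and make no claim about efficient computation or stability under noise.

## Appendix

### A. Proof of Theorem 1

For $\mathbf H=[\boldsymbol h_1;\ldots;\boldsymbol h_N]$ with $\boldsymbol h_j\in\mathbb R^T$, let $\Gamma(\mathbf H)=\{j:\boldsymbol h_j\neq\mathbf 0\}$.

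**Lemma 1.** *Let $L$ be a fixed subspace of $\mathbb R^{NT}$. Under Assumption 2, with probability one, every nonzero $\mathbf H\in L$ with $\boldsymbol\Phi\mathbf H=\mathbf 0$ satisfies*

$$M(\Gamma(\mathbf H))<\dim L.$$

*Proof.* Starting from $L$, impose the scalar equations of $\boldsymbol\Phi\mathbf H=\mathbf 0$ one at a time. Consider the step for a row $\boldsymbol a^{\top}$ of $\mathbf A_j$. Condition on the earlier rows, which determine the current solution space $W$ and are independent of $\boldsymbol a$. If $W$ contains a vector whose $j$-th block $\boldsymbol h_j$ is nonzero, fix one. Then $\boldsymbol a^{\top}\boldsymbol h_j$ is a nondegenerate Gaussian variable, so it is almost surely nonzero and the step lowers the dimension by one. As there are finitely many steps, with probability one this implication holds at all of them.

On that event, take any nonzero $\mathbf H\in L$ with $\boldsymbol\Phi\mathbf H=\mathbf 0$. It lies in $W$ at every step, so each of the $M(\Gamma(\mathbf H))$ rows belonging to the sensors in $\Gamma(\mathbf H)$ lowers the dimension. The final space still contains $\mathbf H$. Hence $\dim L-M(\Gamma(\mathbf H))\ge1$. □

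We now prove the three parts of the theorem.

**a)** With probability one, the conclusion of Lemma 1 holds for the column spaces of all the finitely many matrices $\mathbf V_B$, $B\subseteq S$. On this event, suppose that some $\boldsymbol x'\ne\boldsymbol x$ supported in $S$ satisfies $\boldsymbol\Phi\mathbf V\boldsymbol x'=\mathbf Y$. Then $\mathbf H=\mathbf V(\boldsymbol x'-\boldsymbol x)$ satisfies $\boldsymbol\Phi\mathbf H=\mathbf 0$, and $\mathbf H\neq\mathbf 0$ by Assumption 1.

Put $\Gamma=\Gamma(\mathbf H)$. The vector $\boldsymbol x'-\boldsymbol x$ vanishes at every index seen by a sensor outside $\Gamma$, so it is supported in $\Pi(\Gamma)$. Thus $\mathbf H$ lies in the column space of $\mathbf V_{\Pi(\Gamma)}$. Lemma 1 gives $M(\Gamma)<|\Pi(\Gamma)|$, contradicting (3).

**b)** For a masking matrix $\mathbf V'$ and sets $B,U\subseteq\{1,\ldots,T\}$, let $L(\mathbf V',B,U)$ be the span of the columns of $\mathbf V'_B$ and the single vector $\mathbf V'_U\boldsymbol x_U-\mathbf Z$. These subspaces are finite in number and do not depend on $\boldsymbol\Phi$. With probability one, the conclusion of Lemma 1 therefore holds for all of them.

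On this event, let $(\boldsymbol x',\mathbf V')$ minimize (2), with masks $\boldsymbol v'_j$. Put

$$\mathbf H=\mathbf V'\boldsymbol x'-\mathbf Z,\quad \Gamma=\Gamma(\mathbf H),\quad U=S\setminus\Pi(\Gamma),\quad B=\mathcal S(\boldsymbol x')\setminus U.$$

Each $t\in U$ is seen by some sensor $j\notin\Gamma$, for which $\boldsymbol v'_j(t)\boldsymbol x'(t)=\boldsymbol z_j(t)=\boldsymbol x(t)\ne0$. Since $\boldsymbol v_j'(t)$ is binary, $\boldsymbol x'(t)=\boldsymbol x(t)\neq 0$. Together with $\|\boldsymbol x'\|_0\le K$, this gives

$$\boldsymbol x'_U=\boldsymbol x_U,\qquad |B|\le K-|U|=|\Pi(\Gamma)|.\tag{6}$$

Consequently,

$$\mathbf H=\mathbf V'_B\boldsymbol x'_B+(\mathbf V'_U\boldsymbol x_U-\mathbf Z)\in L(\mathbf V',B,U),$$

and this space has dimension at most $|\Pi(\Gamma)|+1$. Moreover, $\boldsymbol\Phi\mathbf H=\mathbf 0$ by feasibility. If $\mathbf H\ne\mathbf 0$, then $\Gamma$ is nonempty and Lemma 1 gives $M(\Gamma)<|\Pi(\Gamma)|+1$, contradicting (4). Hence $\mathbf V'\boldsymbol x'=\mathbf Z$. Now $\Gamma$ and $\Pi(\Gamma)$ are empty and $U=S$, so (6) gives $B=\emptyset$ and $\boldsymbol x'=\boldsymbol x$.

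**c)** For $\boldsymbol u$ supported in $\Pi(\Gamma)$, the conditions $\mathbf A_j(\boldsymbol v_j\odot\boldsymbol u)=\mathbf 0$, $j\in\Gamma$, are $M(\Gamma)$ homogeneous equations in $|\Pi(\Gamma)|>M(\Gamma)$ unknowns. Choose a solution $\boldsymbol u\neq\mathbf 0$. For $j\notin\Gamma$ we have $\boldsymbol v_j\odot\boldsymbol u=\mathbf 0$, so $\boldsymbol\Phi\mathbf V\boldsymbol u=\mathbf 0$. For small $\varepsilon>0$, the vector $\boldsymbol x+\varepsilon\boldsymbol u$ has support $S$ and, with the same masks, produces $\mathbf Y$. Its stacked local vectors differ from $\mathbf Z$ by $\varepsilon\mathbf V\boldsymbol u$, which is nonzero by Assumption 1. □

### B. Proof of Proposition 1

*Proof.* It suffices to find a feasible pair with $\|\boldsymbol x'\|_0\le K$ and $\mathbf V'\boldsymbol x'\neq\mathbf Z$. Indeed, if the minimum of (2) is $K$, this pair is a minimizer. If the minimum is smaller, no minimizer reproduces $\mathbf Z$, because $\mathbf V'\boldsymbol x'=\mathbf Z$ forces $S\subseteq\mathcal S(\boldsymbol x')$.

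If some $M_j$ is zero, keep $\boldsymbol x$ and flip $\boldsymbol v_j(t)$ for one $t\in S$. This changes $\mathbf Z$ but not $\mathbf Y$.

Otherwise, the failure of (4) gives a set $\Gamma$ with $1\le M(\Gamma)\le|\Pi(\Gamma)|$. Pick $t_1\in\Pi(\Gamma)$ and $t_0\notin S$, and choose pairwise disjoint sets

$$B_j\subseteq\big(\Pi(\Gamma)\setminus\{t_1\}\big)\cup\{t_0\},\qquad |B_j|=M_j,\qquad j\in\Gamma.$$

The square Gaussian matrices $(\mathbf A_j)_{B_j}$ are almost surely invertible. Let $\boldsymbol x'$ equal $(\mathbf A_j)_{B_j}^{-1}\boldsymbol y_j$ on each $B_j$, equal $\boldsymbol x$ on $S\setminus\Pi(\Gamma)$, and vanish elsewhere. Give each sensor $j\in\Gamma$ the indicator of $B_j$ as its mask, and leave the other masks unchanged.

Every sensor then obtains its original measurements, and

$$\|\boldsymbol x'\|_0\le K-|\Pi(\Gamma)|+M(\Gamma)\le K.$$

Finally, $\boldsymbol x'(t_1)=0$ while $\boldsymbol z_j(t_1)\ne0$ for some $j$, so $\mathbf V'\boldsymbol x'\ne\mathbf Z$. □
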